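# Sign-Consistent Johnson-Lindenstrauss Transform under Dependent Wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sign-consistent Johnson-Lindenstrauss matrix is built from a non-negative *wiring* matrix by giving its columns independent random signs. With independent columns, dimension $O(\epsilon^{-2}L^2)$ suffices for distortion $\epsilon$ and failure probability $\delta=e^{-L}$. Skorski's proof of this bound inspects only two wiring columns at a time. We ask what dimension is needed when the guarantee must hold for *every* wiring with $r$-wise independent columns. Let $\epsilon\le 1/2$, let $\delta$ be below an absolute constant, and put $\ell=\log(L/\epsilon)$.

a) For the standard columns, with uniformly random supports, the optimal dimension is $\Theta\big(\epsilon^{-2}L^3/(r\min(r,\ell))\big)$ for $2\le r\le(\sqrt L+L/\ell)/32$. Independence of order $\sqrt L+L/\ell$ is necessary and sufficient for the known bound.

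b) For $2\le r\le L/(16\ell)$, every distribution of non-negative columns needs dimension $\Omega(\epsilon^{-2}L^3/(r\ell))$. When $\ell\le L^{1/6}$, this is attained throughout that range.

Thus pairwise independence costs the standard construction a full extra factor of $\log(1/\delta)$. We also show that the Hanson-Wright variant behind Skorski's proof is false as stated.

## 1 Introduction

### 1.1 Johnson-Lindenstrauss Transform

Johnson and Lindenstrauss [9] showed that a random linear map into few dimensions nearly preserves Euclidean lengths. We say that a random $d\times m$ matrix $A$ has the *JL property* if

$$\Pr\big[\,\big|\|Ax\|_2^2-1\big|>\epsilon\,\big]\le\delta\qquad\text{for every unit }x\in\mathbb R^m. \tag{1}$$

Throughout, $0<\epsilon\le1/2$ and $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Logarithms are natural, and

$$L\triangleq\log(1/\delta),\qquad \ell\triangleq\log(L/\epsilon).$$

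For unconstrained matrices and large $m$, the optimal dimension is $\Theta(\epsilon^{-2}L)$ [7]. It can be achieved by sparse matrices [10].

### 1.2 Neuroscience Constraints and Dependent Wiring

When $A$ models synapses, column $j$ lists the outgoing connections of neuron $j$. A neuron either excites or inhibits, so its column is $\sigma_jv_j$ with a sign $\sigma_j$ and a vector $v_j\ge0$. The standard construction draws the $v_j$ independently from the *uniform law* $U_{d,s}$. This is the law of $s^{-1/2}$ times the indicator of a uniformly random $s$-subset of $[d]$.

**Theorem 1** (Allen-Zhu, Gelashvili, Micali, Shavit [1]; Jagadeesan [6]). *With independent Rademacher signs and independent columns from $U_{d,s}$, property (1) holds for some $d=O(\epsilon^{-2}L^2)$ and $s=O(\epsilon^{-1}L)$.*

For small $\epsilon$, $\delta\le\epsilon^{12}$ and large $m$, every sign-consistent distribution needs $d=\Omega(\epsilon^{-2}L^2/\ell)$ [1].

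How independent must different neurons be? It is remarked in [1] that $\Theta(L)$-wise independence suffices. When every *entry* has its own random sign, pairwise independent supports are enough, since the analysis of Cohen, Jayram and Nelson [4] uses only the law of the overlap of two columns. Skorski [14] gave a proof of Theorem 1 that uses only the second moment of this overlap. That argument would apply equally to pairwise independent wirings. The following definition captures what arguments about $r$ columns at a time can deliver.

**Definition 2** (Robust column law). Let $\mu$ be a distribution on $\mathbb R^d_{\ge0}$ and let $r\ge2$ be an integer. An *$r$-wise independent wiring* is a family $v_1,\dots,v_m$ of random vectors with law $\mu$, any $r$ or fewer of which are independent. We call $\mu$ *$r$-robust* if $A=[\sigma_1v_1,\dots,\sigma_mv_m]$ satisfies (1) for every $m$ and every such wiring. Here the $\sigma_j$ are Rademacher variables, independent of each other and of the wiring.

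> **Challenge.** Find the smallest dimension of an $r$-robust law.

### 1.3 Contribution

#### 1.3.1 Results

The first result concerns the standard construction.

**Theorem 3** (Uniform law). *Let $T=L+L^2/r^2+L^2/(r\ell)$ and $r_*=\sqrt L+L/\ell$.*

*(i) For every $r\ge2$, the law $U_{d,s}$ is $r$-robust for some $s=O(T/\epsilon)$ and $d=O(LT/\epsilon^2)$.*

*(ii) For $2\le r\le r_*/32$, the least $d$ such that $U_{d,s}$ is $r$-robust for some $s$ is*

$$\Theta\left(\frac{L^3}{\epsilon^2\,r\,\min(r,\ell)}\right).$$

**Corollary 4** (Independence threshold). *The bounds of Theorem 1 hold for all $r$-wise independent wirings once $r\ge r_*$. Conversely, if $U_{d,s}$ is $r$-robust with $d=O(\epsilon^{-2}L^2)$, then $r=\Omega(r_*)$. For $r=2$, the optimal dimension of the uniform law is $\Theta(\epsilon^{-2}L^3)$.*

The threshold has order $L/\log L$ for fixed $\epsilon$, and order $\sqrt L$ once $\epsilon\le e^{-\sqrt L}$. The second result allows arbitrary supports and synaptic weights.

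**Theorem 5** (Arbitrary laws). *Let $2\le r\le L/(16\ell)$.*

*(i) Every $r$-robust law has $d=\Omega\big(L^3/(\epsilon^2r\ell)\big)$.*

*(ii) If $r\ge\ell$ or $r\ell\le L^{1/3}$, some $r$-robust law has $d=O\big(L^3/(\epsilon^2r\ell)\big)$ and $O\big(L^2/(\epsilon r\ell)\big)$ non-zeros per column.*

If $\ell\le L^{1/6}$, one of the conditions in (ii) always holds. In that case the uniform law is optimal for $r\ge\ell$, and loses a factor of order $\ell/r$ for smaller $r$.

We know of no earlier lower bounds in this model beyond those for independent columns. The closest result is the bound of [1] for non-negative restricted isometries, which concerns a single fixed wiring matrix. Worst cases under limited independence have been studied for other objects, such as bits [12] and graphs [3].

**Remark 6** (The Hanson-Wright variant of [14]). Theorem 5 of [14] concerns the form

$$E(x)=\sum_{j\ne j'}Q_{j,j'}\sigma_j\sigma_{j'}x_jx_{j'}, \tag{2}$$

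where $Q$ is random and independent of $\sigma$. When $\mathbf EQ_{j,j'}^2\le1$, it asserts that $\Pr[E(x)>y]\le\exp(-\min(y^2/128,y/16))$.

Take $x=(1,1)/\sqrt2$, and let $Q_{1,2}=Q_{2,1}$ equal $z$ with probability $z^{-2}$ and $0$ otherwise. Then $\Pr[E(x)>z/2]=z^{-2}/2$, which contradicts the assertion for large $z$. The faulty step is (a) in Proposition 21 of [14]: the sub-gaussian norm of a mixture can exceed the average of the conditional norms.

Theorem 1 is unaffected. However, Corollary 4 shows that it cannot be deduced even from the exact law of each individual coefficient $Q_{j,j'}$.

#### 1.3.2 Proof Outline

For the upper bounds, a variant of the Krahmer-Ward argument [11] reduces (1) to bounding the operator norm of the overlap matrix of about $L$ columns. A sampling lemma controls this norm through groups of $r$ columns, where independence is available.

For the lower bounds, we plant a bad configuration of about $L$ columns and then restore exact $r$-wise independence. This is possible whenever no $r$ columns of the configuration look too unlikely. The two terms in Theorem 3 come from two configurations.

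| Planted configuration | Applies to | Dimension forced |
|---|---|---|
| All columns share a small core of rows | every law | $\epsilon^{-2}L^3/(r\ell)$ |
| All columns lie in one random set of rows | the uniform law | $\epsilon^{-2}L^3/r^2$ |

The second obstruction is avoided by drawing columns from a fixed dictionary of size polynomial in $1/\delta$. This gives Theorem 5(ii) for small $r$.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the operator norm and $Q_S$ for the principal submatrix indexed by $S$. Put $t\triangleq2\lceil L\rceil$.

### 2.1 Quadratic Forms with Random Coefficients

The Hanson-Wright inequality [5] states that a fixed matrix $M$ with zero diagonal satisfies

$$\Pr[|\sigma^\top M\sigma|>y]\le2\exp\big(-c\min(y^2/\|M\|_F^2,\ y/\|M\|)\big).$$

See [11, Proposition 5.2] for this form. The next lemma is the block argument of [11], with an added step that discards bad blocks.

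**Lemma 7.** *Let $Q$ be a random symmetric matrix with zero diagonal, independent of $\sigma$. Suppose that $\Pr[\|Q_S\|>\eta]\le\delta^2$ whenever $|S|\le t$, and that $\mathbf EQ_{j,j'}^4\le2\eta^4$ for all $j,j'$. Then $\Pr[|E(x)|>C_0\eta]\le\delta$ for every unit $x$, where $C_0$ is an absolute constant.*

*Proof.* Sort the coordinates by decreasing $|x_j|$ and cut them into blocks $I_1,I_2,\dots$ of size $b=\lceil L\rceil$, the last possibly shorter. The numbers $\gamma_\alpha=\max_{j\in I_\alpha}|x_j|$ satisfy $\sum_{\alpha\ge2}\gamma_\alpha^2\le1/b$.

Write $Q=Q'+Q''$, where $Q''$ consists of the blocks $I_\alpha\times I_\beta$ with $\|Q_{I_\alpha\cup I_\beta}\|>\eta$. By Cauchy-Schwarz, $\mathbf E(Q''_{j,j'})^2\le\sqrt2\eta^2\delta$. So the form (2) of $Q''$ has second moment at most $3\eta^2\delta$. It exceeds $3\eta$ in absolute value with probability at most $\delta/3$.

Now condition on $Q$. Every block of $Q'$ has norm at most $\eta$, and its form splits into three parts.

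- The diagonal blocks contribute at most $\eta$ in absolute value.
- Given the signs in $I_1$, the terms joining $I_1$ to other blocks form a Rademacher sum. Its squared coefficients add up to at most $4\eta^2/b$.
- The remaining terms equal $\sigma^\top M\sigma$, where block $(\alpha,\beta)$ of $M$, for $\alpha,\beta\ge2$, has rank at most $b$ and norm at most $\eta\gamma_\alpha\gamma_\beta$. Hence $\|M\|\le\eta/b$ and $\|M\|_F^2\le\eta^2/b$.

By the Hoeffding and Hanson-Wright inequalities, each of the last two parts is at most $C\eta$ in absolute value, except with probability $\delta/3$. ∎

### 2.2 Overlaps and Loads

Let $B$ be a boolean matrix. Its *overlap matrix* $N$ is $B^\top B$ with the diagonal set to zero. For a set $R$ of columns, the *load* of row $i$ is $X_i(R)=\sum_{j\in R}B_{i,j}$. Define

$$D(R)\triangleq\max_{j\in R}\sum_{j'\in R}N_{j,j'},\qquad F_w(R)\triangleq\sum_{i:\,X_i(R)\ge2}\min(X_i(R),w)^2,\qquad F\triangleq F_\infty .$$

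These quantities are zero for $R=\emptyset$. The following lemma is proved by random sparsification, in the spirit of Maurey's empirical method.

**Lemma 8** (Sampling). *If $B$ has at most $t$ columns and $u\ge2$ is an integer, then*

$$\|N\|\le\max_{|R|\le u}\Big(8D(R)+\frac{64t}{u^2}F(R)\Big).$$

*Proof.* As $N$ has non-negative entries, there is a unit $x\ge0$ with $x^\top Nx=\|N\|$. Put each $j$ into $R$ independently with probability $\pi_j=\min(1,ux_j/(4\sqrt t))$. Then $\sum_j\pi_j\le u/4$. Let $y_j=x_j/\pi_j$ for $j\in R$, and $y_j=0$ otherwise.

Given $j,j'\in R$, Markov's inequality bounds the probability of $|R|>u$ by $u/(4(u-1))\le1/2$. So $\mathbf E[y_jy_{j'}\mathbf 1_{|R|\le u}]\ge x_jx_{j'}/2$ for $j\neq j'$. Therefore some $R$ with $|R|\le u$ has $y^\top Ny\ge\|N\|/2$.

Fix this $R$ and write $X_i=X_i(R)$. Since $y_j\le x_j+4\sqrt t/u$, Cauchy-Schwarz gives

$$y^\top Ny\le\sum_{i:X_i\ge2}\Big(\sum_{j\in R}B_{i,j}y_j\Big)^2\le2\sum_{i:X_i\ge2}X_i\sum_{j\in R}B_{i,j}x_j^2+\frac{32t}{u^2}F(R).$$

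In the first term $X_i\le2(X_i-1)$, and $\sum_iB_{i,j}(X_i-1)\le D(R)$ for $j\in R$. So that term is at most $4D(R)$. ∎

### 2.3 Independent Columns

Let the columns of $B$ be indicators of independent uniform $s$-subsets of $[d]$. Put $q=d/s$ and $\lambda=s/q$, so that $\lambda$ is the mean overlap of two columns.

The entries of $B$ are negatively associated [8]. In particular, $\mathbf E\prod f_k\le\prod\mathbf Ef_k$ for non-negative non-decreasing functions $f_k$ of disjoint sets of entries. Any sum $Y$ of distinct entries therefore satisfies

$$\mathbf Ez^Y\le e^{(z-1)\mathbf EY}\quad(z\ge1),\qquad \Pr[Y\ge y]\le(e\,\mathbf EY/y)^y\quad(y>0). \tag{3}$$

**Lemma 9.** *Let $|R|\le u\le q/3$, $w\ge1$ and $y>0$. Then*

$$\Pr[D(R)>2\lambda u+y]\le ue^{-y},\qquad \Pr\Big[F_w(R)>C\Big(\lambda u^2+y+\frac{yw}{\log(qw/u)}\Big)\Big]\le e^{-y}.$$

*Proof.* Given column $j$, the quantity $\sum_{j'\in R}N_{j,j'}$ is a sum of entries of the other columns, with mean at most $\lambda u$. The first bound follows from (3) with $z=e$ and a union bound over $j$.

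For the second, put $\beta=q/u\ge3$ and $\theta=\min\big(1,\log(\beta w)/(2w)\big)$. The function $\log(\beta z)/z$ decreases for $z\ge1$. Hence $\theta\min(z,w)\le\frac12\log(\beta z)$ for all $z\geq 1$.

We have $\Pr[X_i=z]\le(e/(\beta z))^z$. Using $e^a-1\le ae^a$ and treating $z=2,3$ separately, we get

$$\sum_{z\ge2}\Pr[X_i=z]\big(e^{\theta\min(z,w)^2}-1\big)\le C\theta\beta^{-2}+\theta\sum_{z\ge4}z^2e^z(\beta z)^{-z/2}\le C\theta\beta^{-2}.$$

Negative association now gives $\mathbf Ee^{\theta F_w(R)}\le\exp(C\theta d/\beta^2)=\exp(C\theta\lambda u^2)$. Markov's inequality finishes the proof. ∎

## 3 Proof of Upper Bounds

### 3.1 Reduction to Small Overlap Matrices

Both constructions use a wiring $s^{-1/2}B$, where $B$ is boolean with $s$ ones per column. Then $\|Ax\|_2^2-1$ is the form (2) with $Q=N/s$. Given $T\ge L$ and a large absolute constant $K$, set

$$q=\lceil KL/\epsilon\rceil,\qquad s=\lceil KT/\epsilon\rceil,\qquad d=sq. \tag{4}$$

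These satisfy $q\ge3t$, $\log q\ge\ell$ and $\lambda\le2T/L$. In each construction we prove, with $C$ independent of $K$, that

$$\Pr[\|N_S\|>CT]\le\delta^2\qquad\text{whenever }|S|\le t. \tag{5}$$

For large $K$ we have $CT/s\le\eta\triangleq\epsilon/C_0$. So Lemma 7 yields (1) once we also check that $\mathbf EQ_{j,j'}^4\le2\eta^4$.

### 3.2 Uniform Law

*Proof of Theorem 3(i).* Fix $S$ with $|S|\le t$, and let $u=\min(r,t)$. The columns in any $R\subseteq S$ with $|R|\le u$ are independent, and $F(R)=F_u(R)$.

Apply Lemma 9 to all these sets with $w=u$ and $y=6L$. The total failure probability is at most $2^t(t+1)e^{-6L}\le\delta^2$. Outside the failure event, Lemma 8 gives

$$\|N_S\|\le C\Big(\lambda t+L+\frac{tL}{u^2}+\frac{tL}{u\log q}\Big)\le CT .$$

This proves (5). Lemma 9 for two columns gives $\mathbf EN_{j,j'}^4\le C(1+\lambda)^4\le CT^4$. So the fourth-moment condition holds for large $K$. ∎

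### 3.3 Choosing a Dictionary

For $\ell\le r\le L/(16\ell)$, Theorem 5(ii) follows from Theorem 3(i). It remains to treat $r<\ell$ with $r\ell\le L^{1/3}$. In this case $r\le L^{1/6}$.

Use (4) with $T=L^2/(r\ell)\ge L^{5/3}$. Then $d\le q^3$ and $r\le q^{1/4}$. Put

$$k=L/\ell,\quad n=\lceil\delta^{-4}\rceil,\quad u=\lceil t^{2/3}\rceil,\quad w=\lceil80t^{1/3}\rceil,\quad h=\lceil kt^{2/3}\rceil .$$

Note that $q^{-k}\le\delta$. Define also $V(R)=\sum_iX_i(R)\mathbf 1[X_i(R)\ge8]$.

**Proposition 10.** *There is a boolean $d\times n$ matrix, the dictionary, whose columns are distinct and have $s$ ones each, with the following properties.*

*(a) Every set $R$ of at most $u$ columns has $D(R)\le C(\lambda u+uL)$ and $F_w(R)\le C(\lambda u^2+uLw)$.*

*(b) Every submatrix on a set $U$ of columns and a set $H$ of at most $h$ rows contains at most $40(k|U|+|H|)$ ones.*

*(c) For $r$ independent uniform draws from its columns, $\Pr[V>16k]\le\delta^3$.*

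*Proof.* Choose the columns as independent uniform $s$-subsets. We show that each requirement fails with probability tending to zero with $\delta$. Some two columns coincide with probability at most $n^2q^{-s}\le\delta$.

(a) Apply Lemma 9 with $y=7uL$, and take a union bound over at most $(n+1)^u\le e^{5uL}$ sets.

(b) We may assume that $U$ and $H$ are non-empty. The expected number of ones is $|U||H|/q$. With $y=40(k|U|+|H|)$, the ratio in (3) is at most $eh/(40kq)\le q^{-1/3}$. So the pair $(U,H)$ fails with probability at most $\delta^{13|U|}q^{-13|H|}$. There are at most $n^{|U|}q^{3|H|}$ pairs of given sizes, and the total is at most $\delta$.

(c) For $r$ independent uniform $s$-subsets, negative association gives

$$\mathbf Eq^{V/4}\le\Big(1+\sum_{z\ge8}(rq^{-3/4})^z\Big)^d\le(1+2q^{-4})^d\le2 .$$

Hence $\Pr[V>16k]\le2\delta^4$. Draws from the dictionary repeat an index with probability at most $r^2/n$. Averaged over the dictionary, the probability in (c) is thus at most $(2+r^2)\delta^4$. By Markov's inequality, (c) fails with probability at most $(2+r^2)\delta$. ∎

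### 3.4 Robustness of the Dictionary

*Proof of Theorem 5(ii).* Let $\mu$ be uniform on the dictionary columns, scaled by $s^{-1/2}$. Take an $r$-wise independent wiring with this law and a set $S$ of at most $t$ of its columns.

Except with probability $t^2/n+(t+1)^r\delta^3\le\delta^2$, the columns in $S$ are distinct and $V(R)\le16k$ for all $R\subseteq S$ with $|R|\le r$. We work on this event.

Split the rows into three classes according to $X_i(S)$. Then $N_S$ is the sum of three overlap matrices, and we bound each by $CT$. We use that the overlap matrix of a boolean matrix $B'$ has norm at most $\|B'\|^2$.

*Light rows, with load at most $w$.* On these rows $F=F_w$. Lemma 8 and (a) bound their overlap matrix by

$$C(\lambda t+uL+tLw/u)\le C(T+L^{5/3})\le CT.$$

*Medium rows, with load in $(w,16t/r]$.* There are fewer than $h$ of them. Otherwise (b), applied to $h$ such rows, would give $wh<40(kt+h)\le wh$.

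By (b) again, every non-empty submatrix of the medium part has a column with at most $80k$ ones or a row with at most $80$ ones. Remove such lines one at a time. Put the ones of removed columns into $B_1$, and those of removed rows into $B_2$.

Then $B_1$ has column sums at most $80k$ and row sums at most $16t/r$. Likewise $B_2$ has row sums at most $80$ and column sums at most $h$. The squared norm of a non-negative matrix is at most its largest row sum times its largest column sum. So

$$\|B_1+B_2\|^2\le C(kt/r+h)\le CT .$$

*Heavy rows, with load above $16t/r$.* Let $R$ be a uniform subset of $S$ of size $\min(r,|S|)$. A heavy row has $\mathbf EX_i(R)\ge rX_i(S)/t>16$. Its expected contribution to $V(R)$ is therefore at least $\mathbf EX_i(R)-8\ge rX_i(S)/(2t)$.

Since $V(R)\le16k$, the heavy rows contain at most $32kt/r\le CT$ ones. This bounds their squared Frobenius norm, and hence their squared operator norm.

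We have proved (5). Finally, $0\le Q_{j,j'}\le1$, and $Q_{j,j'}\le\eta$ except with probability $\delta^2$. As $\epsilon\ge\exp(-L^{1/3})$, we get $\mathbf EQ_{j,j'}^4\le\eta^4+\delta^2\le2\eta^4$. ∎

## 4 Proof of Lower Bounds

### 4.1 Planting

Let $\tau=\lfloor L/6\rfloor$, so that $\tau-1\ge L/7$. Let $\nu$ be a law on tuples $(v_1,\dots,v_\tau)$. Suppose that its marginal on each $R\subseteq[\tau]$ with $|R|\le r$ has a density $g_R$ with respect to $\mu^{\otimes R}$. Define its *cost* as

$$M(\nu)\triangleq\max_{|R|\le r}\mathbf E_\nu\, g_R .$$

The next lemma repairs a distribution by cancelling its low-degree part. Alon, Goldreich and Mansour [2] used this idea for almost $k$-wise independent bits.

**Lemma 11** (Planting). *If an event $\mathcal B$ has $\nu(\mathcal B)\ge1/2$, then some $r$-wise independent wiring with law $\mu$ has $\Pr[\mathcal B]\ge1/(16\cdot6^\tau M(\nu))$.*

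*Proof.* We may assume that the cost is finite. Put $M'=4\cdot2^\tau M(\nu)$. Let $\nu'$ be the unnormalized restriction of $\nu$ to the part of $\mathcal B$ where $g_R\le M'$ for all $|R|\le r$. By Markov's inequality, $\nu'$ has mass at least $1/4$. Its marginals have densities $f_R\le g_R\mathbf 1[g_R\le M']\le M'$.

Let $P=\mu^{\otimes\tau}$, and define

$$\psi=\sum_{|S|\le r}\ \sum_{R\subseteq S}(-1)^{|S\setminus R|}f_R,\qquad\text{so that}\qquad|\psi|\le3^\tau M' .$$

Fix $U$ with $|U|\le r$. Under $P$, the conditional expectation of $f_R$ given the coordinates in $U$ is $f_{R\cap U}$. After this conditioning, the inner sum cancels in pairs unless $S\subseteq U$. By Möbius inversion, the remaining terms add up to $f_U$. Thus $\psi P$ and $\nu'$ have the same marginal on $U$. The case $U=\emptyset$ says that they have the same total mass.

With $\theta=1/(3^\tau M')$, the measure

$$P'=(1-\theta\psi)P+\theta\nu'$$

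is non-negative and has the same marginals as $P$ on all sets of at most $r$ coordinates. It is therefore the law of an $r$-wise independent wiring, and $P'(\mathcal B)\ge\theta/4$. ∎

From now on let

$$\mathcal B\triangleq\big\{\|v_1+\dots+v_\tau\|_2^2>(1+\epsilon)\tau\big\}.$$

**Corollary 12.** *Let $\mu$ be $r$-robust. Then every $r$-wise independent wiring has $\Pr[\mathcal B]\le2^\tau\delta$. Moreover, $\nu(\mathcal B)\ge1/2$ implies $M(\nu)\ge e^{L/2}$.*

*Proof.* The vector $x=\tau^{-1/2}(1,\dots,1)$ is distorted by more than $\epsilon$ when $\mathcal B$ holds and all signs are positive. This gives the first claim. Lemma 11 then gives $M(\nu)\ge e^L/(16\cdot12^\tau)\ge e^{L/2}$. ∎

### 4.2 Shared Core

The first step below adapts the $\ell_1$ argument of [1]. Grouping columns by their largest coordinates follows Nelson and Nguyen [13].

*Proof of Theorem 5(i).* We may assume that $d\le\epsilon^{-2}L^3\le e^{3\ell}$.

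*Step 1: many columns have small $\ell_1$ norm.* Let $G=\{v:|\|v\|_2^2-1|\le\epsilon\}$ and $\bar v=v\mathbf 1_G(v)$. Testing a basis vector shows that $\mu(G)\ge1-\delta$.

Draw $\tau$ independent columns. By Corollary 12, they all lie in $G$ and avoid $\mathcal B$, except with probability

$$(2^\tau+\tau)\delta\le e^{-L/2}\le e^{-\ell}=\epsilon/L.$$

In the good case $\sum_{j\ne j'}\langle \bar v_j,\bar v_{j'}\rangle\le2\epsilon\tau$. In every case $\langle\bar v_j,\bar v_{j'}\rangle\le3/2$. Taking expectations,

$$\|\mathbf E\bar v\|_2^2\le\frac{2\epsilon}{\tau-1}+\frac{3\epsilon}{2L}\le\frac{16\epsilon}{L}.$$

Non-negativity gives $\mathbf E\|\bar v\|_1=\|\mathbf E\bar v\|_1\le4\sqrt{\epsilon d/L}$. By Markov's inequality, the set

$$G'=\{v\in G:\|v\|_1^2\le\Lambda\},\qquad\Lambda\triangleq64\epsilon d/L,$$

has measure at least $1/2-\delta\ge1/3$.

*Step 2: a class of columns shares a core.* Let $a=\lfloor L/(16r\ell)\rfloor\ge1$. For $v\in G'$, let $J$ index its $\min(a,d)$ largest entries, and put $\beta=\|v_J\|_2^2$. All other entries are at most $\sqrt{\beta/a}$, so $1/2\le\|v\|_2^2\le\beta+\sqrt{\beta\Lambda/a}$. Consequently

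$$\beta\ge\beta_0\triangleq\min\big(1/4,\ a/(16\Lambda)\big).$$

For each $J$, fix a $1/2$-net of the unit sphere of $\mathbb R^J$ with at most $5^a$ points. Classify $v$ by $J$ and by the net point nearest to $v_J/\|v_J\|_2$. There are at most $(5d)^a\le e^{4\ell a}$ classes, so some class $\Gamma$ has $\mu(\Gamma)\ge e^{-5\ell a}$.

The normalized restrictions of two members $v,v'$ of $\Gamma$ are at distance at most $1$. They thus have inner product at least $1/2$. By non-negativity, $\langle v,v'\rangle\ge\beta_0/2$.

*Step 3: planting the class.* Let $\nu$ draw $\tau$ independent columns from $\mu$ conditioned on $\Gamma$. Then $M(\nu)\le e^{5\ell ar}<e^{L/2}$. By Corollary 12, some tuple in $\Gamma^\tau$ avoids $\mathcal B$, so

$$(1-\epsilon)\tau+\tau(\tau-1)\beta_0/2\le(1+\epsilon)\tau .$$

This gives $\beta_0\le28\epsilon/L<1/4$, and hence $\Lambda\ge aL/(448\epsilon)$. Since $a\ge L/(32r\ell)$, we conclude that $d\ge cL^3/(\epsilon^2r\ell)$. ∎

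**Remark 13** (Sparsity). Suppose in addition that the columns have at most $s$ non-zeros and $d\le\epsilon^{-2}L^3$. Steps 2 and 3 then apply with $\Lambda=2s$, and give $s\ge cL^2/(\epsilon r\ell)$. This matches the sparsity in Theorem 5(ii).

### 4.3 Shared Target Area

**Proposition 14.** *For every $r\ge2$, if $U_{d,s}$ is $r$-robust then $d\ge L^3/(900\,\epsilon^2r^2)$.*

*Proof.* Write $Z=\sum_{j<j'}N_{j,j'}$. For independent uniform $s$-subsets of any fixed ground set, the summands are hypergeometric and pairwise independent. Hence $\operatorname{Var}Z\le\mathbf EZ$.

*Case $\epsilon s\le1/2$.* Take $m=\lfloor1/(\epsilon s)\rfloor\ge2$ independent columns and $x=m^{-1/2}(1,\dots,1)$. If $Z>0$, some monomial $\sigma_j\sigma_{j'}$ has coefficient at least $2/(ms)\ge2\epsilon$ in $E(x)$.

Whatever the other signs are, this coefficient is the average of $\sigma_j\sigma_{j'}E(x)$ over the four values of $(\sigma_j,\sigma_{j'})$. So one of these values gives $|E(x)|\ge2\epsilon$. By (1) and the second moment method,

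$$\frac{\mathbf EZ}{1+\mathbf EZ}\le\Pr[Z>0]\le4\delta .$$

Thus $\mathbf EZ\le8\delta$. On the other hand, $\mathbf EZ=\binom m2s^2/d\ge1/(16\epsilon^2d)$. It follows that $d\ge1/(128\epsilon^2\delta)\ge\epsilon^{-2}L^3$.

*Case $\epsilon s>1/2$.* Put $d'=\min\big(d,\lfloor s(\tau-1)/(2\epsilon)\rfloor\big)$. Define $\nu$ by choosing a uniform set $W$ of $d'$ rows, and then $\tau$ independent uniform $s$-subsets of $W$ as the supports.

The event $\mathcal B$ is $\{Z>\epsilon s\tau/2\}$. Given $W$, we have $\mathbf EZ=\binom\tau2s^2/d'\ge\epsilon s\tau\ge\tau/2$. Chebyshev's inequality gives $\nu(\mathcal B)\ge1-8/\tau\ge1/2$. So $M(\nu)\ge e^{L/2}$ by Corollary 12.

If $d'=d$, the cost would be $1$. Hence $d'<d$, and therefore $d'\ge sL/(15\epsilon)\ge2s$.

It remains to bound the cost from above. A fixed set of $z\le d'$ rows lies in $W$ with probability

$$\phi(z)=\prod_{i=0}^{z-1}\frac{d'-i}{d-i}.$$

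The factors decrease with $i$, so $\phi(z)\le\phi(s)^{z/s}$ for $z\ge s$. Also $\phi(s)^{1/s}\ge d'/(2d)$. If the columns in a non-empty set $R$ together occupy $z$ rows, then

$$g_R=\phi(z)\,\phi(s)^{-|R|}\le(2d/d')^{s|R|-z}.$$

Expose $W$, and then these columns one at a time. The exponent $s|R|-z$ counts the entries that land in previously occupied rows. Each column contributes a count with conditional mean at most $rs^2/d'$. Applying (3) to each of at most $r$ columns gives

$$M(\nu)\le\exp\Big(\frac{2d}{d'}\cdot\frac{r^2s^2}{d'}\Big)\le\exp\Big(\frac{450\,r^2\epsilon^2d}{L^2}\Big).$$

Comparing this with $e^{L/2}$ proves the claim. ∎

### 4.4 Concluding Main Results

*Proof of Theorem 3(ii).* If $\ell\le\sqrt L$, then $r\le L/(16\ell)$. So Theorem 5(i) and Proposition 14 both apply, and the term $L$ in $T$ is at most $L^2/(r\ell)$.

If $\ell>\sqrt L$, then $r\le\sqrt L/16<\ell$. So $L^2/r^2$ is the largest term of $T$, and Proposition 14 suffices.

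In both cases $d\ge cLT/\epsilon^2$ and $T=\Theta\big(L^2/(r\min(r,\ell))\big)$. Part (i) gives the matching upper bound. ∎

*Proof of Corollary 4.* For $r\ge r_*$ we have $T\le3L$. For $r\le r_*/32$, dimension $O(\epsilon^{-2}L^2)$ forces $L/r^2+L/(r\ell)=O(1)$, which means $r=\Omega(r_*)$. The last claim is Theorem 3(ii) with $r=2$. ∎

## 5 Conclusion

The standard sparse sign-consistent construction keeps dimension $O(\epsilon^{-2}L^2)$ under all $r$-wise independent wirings exactly when $r=\Omega(\sqrt L+L/\ell)$. Below this threshold we have found its optimal dimension up to constants.

For arbitrary column laws and $r\le L/(16\ell)$, our bounds match except when $r<\ell$ and $r\ell>L^{1/3}$. There a factor $\ell/r$ remains open. This case requires $\log(L/\epsilon)>L^{1/6}$, so it does not arise for fixed $\epsilon$ and small $\delta$.

## References

1. Z. Allen-Zhu, R. Gelashvili, S. Micali, N. Shavit. Sparse sign-consistent Johnson-Lindenstrauss matrices: compression with neuroscience-based constraints. *PNAS* 111(47), 2014. Full version: arXiv:1411.5383.
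2. N. Alon, O. Goldreich, Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters* 88(3), 2003.
3. N. Alon, A. Nussboim. $k$-wise independent random graphs. *FOCS*, 2008.
4. M. B. Cohen, T. S. Jayram, J. Nelson. Simple analyses of the sparse Johnson-Lindenstrauss transform. *SOSA*, 2018.
5. D. L. Hanson, F. T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Annals of Mathematical Statistics* 42(3), 1971.
6. M. Jagadeesan. Simple analysis of sparse, sign-consistent JL. *APPROX/RANDOM*, 2019.
7. T. S. Jayram, D. P. Woodruff. Optimal bounds for Johnson-Lindenstrauss transforms and streaming problems with subconstant error. *ACM Transactions on Algorithms* 9(3), 2013.
8. K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Annals of Statistics* 11(1), 1983.
9. W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.
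10. D. M. Kane, J. Nelson. Sparser Johnson-Lindenstrauss transforms. *Journal of the ACM* 61(1), 2014.
11. F. Krahmer, R. Ward. New and improved Johnson-Lindenstrauss embeddings via the restricted isometry property. *SIAM Journal on Mathematical Analysis* 43(3), 2011.
12. R. Peled, A. Yadin, A. Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. arXiv:0801.0059.
13. J. Nelson, H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.
14. M. Skorski. Simple analysis of Johnson-Lindenstrauss transform under neuroscience constraints. arXiv:2008.08857, 2020.
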